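# THE PRICE OF THE DIFFERENCE-BASED METHOD FOR ESTIMATING AN ERROR AUTOCORRELATION MATRIX

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guo and Zhang (2015) estimate the error autocorrelation matrix of a semiparametric fMRI model from sample autocovariances of second-differenced residuals. We determine how much this reduction of the data costs. Assume Gaussian $g$-dependent errors with spectral density bounded above and below, a Lipschitz drift, and a bounded, well-conditioned design of fixed dimension. Consider all functions of those autocovariances at lags $0,\dots,L$, where $L\ge g$, and of one statistic from the ends of the series. Their minimax rate in probability under the $L_\infty$ norm is
$$\frac{g}{n^{1/2}}+\frac{g^2}{n^{1/2}(L-g+1)^{3/2}}+\min\Big\{\frac{g^{5/2}}{n},\frac{g}{n^{1/4}L^{3/8}}\Big\}$$
whenever this tends to zero. Otherwise none is uniformly consistent. The end statistic is unnecessary if $L=g$ or $L\ge 2g+2$. In this class, the exponent in Guo and Zhang's rate $g^7/n^{1/2}$ can be lowered to 2, and no estimator using the same inputs does better. For $g=o(n^{1/2})$, the number of lags needed for the full-data rate jumps from order $g$ to order $n^{2/3}$ as $g$ passes $n^{1/3}$.

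*Key words and phrases:* Autocorrelation matrix, difference-based method, end effect, information loss, minimax lower bound, semiparametric model.

## 1. Introduction

Semiparametric tests for activation in fMRI require the inverse of the error autocorrelation matrix $\mathbf R$ (Zhang and Yu (2008)). Since an unknown drift hides the errors, Zhang et al. (2008) and Guo and Zhang (2015) difference the residuals twice, compute sample autocovariances at lags $0,\dots,g$, and solve a linear system. Guo and Zhang proved the rate $g^7/n^{1/2}$ under the $L_\infty$ norm. They regarded the high power of $g$ as the price of the method, and asked about optimal rates.

A loss could arise in the analysis, in the linear system, or in the reduction of the data to autocovariances. Only the last is intrinsic to the method. To measure it, one needs a lower bound for every function of the reduced data that is larger than the lower bound for the full data.

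Earlier work addresses different questions. Cai, Ren, and Zhou (2013) found spectral-norm minimax rates for Toeplitz covariance matrices of an observed Gaussian series; see also Xiao and Wu (2012) and Klockmann and Krivobokova (2024). Tecuapetla-Gómez and Munk (2017) and Chan (2022) optimize within families of quadratic difference-based estimators. Porat (1987) and Kakizawa and Taniguchi (1994) study the efficiency of sample autocovariances at fixed lags. Closest in mechanism is the work on leakage and overdifferencing by Dahlhaus (1988), Hurvich and Ray (1995), and Hurvich and Chen (2000), which shows that particular untapered estimators behave badly. To our knowledge, it has not been determined whether some other function of the same autocovariances could repair the damage.

For Gaussian $g$-dependent errors with a nondegenerate spectrum, we answer this question for every number of lags $L\ge g$, allowing one additional end statistic. Two ideas are involved. The first is a testing inequality: apart from what is visible in their means, $L$ differenced autocovariances are worth no more than about $L$ raw observations. The second is that this remainder can be used. Autocovariances at lags well beyond $g$ have population value zero, but a suitable filter recovers from them a smoothed copy of the errors near the ends of the series.

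Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ are the spectral, Frobenius and maximum absolute row sum norms. For vectors and sequences, $\|\cdot\|$ and $\|\cdot\|_1$ are the $\ell_2$ and $\ell_1$ norms. For a sequence $p$ on $\mathbb Z$, put $(\Delta p)_j=p_{j+1}-2p_j+p_{j-1}$ and $T(p)=(p_{i-j})_{i,j=1}^n$. Convolution is denoted by $*$, and $\pi_k$ is the uniform probability on $\{k,-k\}$. Positive constants $c,C$ may change from line to line and do not depend on $n,g,L$.

## 2. Model and Method

### 2.1. The model and the reduced data

The model is
$$\mathbf y=\mathbf S\mathbf h+\mathbf d+\epsilon\in\mathbb R^n,$$
with design $\mathbf S$, unknown response vector $\mathbf h$, drift $\mathbf d$, and stationary errors with autocovariance $\gamma$. Thus $\mathbf R=T(\gamma)/\gamma(0)$. Let $\mathbf D_1$ be the first-difference matrix, and let $\hat{\mathbf h}$ be the least squares coefficient of $\mathbf D_1\mathbf y$ on $\mathbf D_1\mathbf S$. Put
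$$x=\mathbf y-\mathbf S\hat{\mathbf h},\qquad v_t=x_{t+1}-x_t,\qquad e_t=v_t-v_{t-1},\qquad \hat\gamma_e(k)=\frac1n\sum_{t=2}^{n-1-|k|}e_te_{t+|k|}.$$
Guo and Zhang's estimate is $\hat{\mathbf R}=T(\hat\gamma)/\hat\gamma(0)$. Here $\hat\gamma$ is the even sequence supported in $[-g,g]$ that solves $\Delta^2\hat\gamma(k)=\hat\gamma_e(k)$ for $|k|\le g$.

Write $a=v_1$, $b=v_{n-1}$ and $\vartheta=a^2+b^2$. We study estimators that depend on $\mathbf y$ only through
$$\mathcal T_L=(\hat\gamma_e(0),\dots,\hat\gamma_e(L),\vartheta).$$
Including $\vartheta$ only strengthens the lower bounds.

### 2.2. Assumptions

Fix $M\ge3$.

* **C1.** $\mathbf S$ is nonrandom, has a fixed number of columns and entries bounded by $M$, and $\lambda_{\min}\{(\mathbf D_1\mathbf S)^T\mathbf D_1\mathbf S\}\ge n/M$.
* **C2.** $|d_{t+1}-d_t|\le M/n$ for all $t$.
* **C3.** $\epsilon$ is centered Gaussian, $\gamma(k)=0$ for $|k|>g$, and $M^{-1}\le\sum_k\gamma(k)e^{ik\lambda}\le M$ for all $\lambda$.

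Let $\mathcal P_g$ be the class of $(\mathbf h,\mathbf d,\gamma)$ satisfying C2 and C3. Let $\mathcal P_g^*$ be its subclass with $\|\mathbf R^{-1}\|_\infty\le M$. Condition C3 implies Conditions B1 and A6 of Guo and Zhang (2015). By their Lemma 5, bounded random stimuli satisfying their A2 and A4 satisfy C1, for some $M$, with probability tending to one.

### 2.3. Estimation from the reduced data

Let $\mathcal Q_L$ be the space of even sequences $q$ supported in $[-L-1,L+1]$ with $\sum_jq_j=0$. To each $q$ we attach
$$p=-\Delta q,\qquad \omega=\mathcal Kq,\qquad N(q)^2=n\|p\|^2+\|q\|^2,$$
where $(\mathcal Kq)_j=-\sum_i(i-j)_+q_i$. Then $-\Delta\omega=q$, and $\omega$ ranges over all even sequences supported in $[-L,L]$. Likewise $q=\mathcal Kp$, and $p$ ranges over all even sequences supported in $[-L-2,L+2]$ with
$$\sum_jp_j=\sum_jj^2p_j=0.\tag{2.1}$$
The statistic
$$F(q)=n\sum_j\omega_j\hat\gamma_e(j)-\omega_0\vartheta$$
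is a function of $\mathcal T_L$. For $L\le n/4$, Lemma 1 gives the exact identity
$$F(q)=V(q)+\sum_kq_k(ax_{2+|k|}-bx_{n-1-|k|}),\qquad V(q)=\sum_{i,j=2}^{n-2}q_{i-j}v_iv_j.\tag{2.2}$$
The term $V(q)/n$ estimates $\langle p,\gamma\rangle$. The other term is a linear filter of the series, and it dominates the fluctuation of $F(q)$ when $q$ is smooth.

To define the estimator, first replace $L$ by $\min(L,\lfloor n^{2/3}\rfloor)$. Then put
$$w=\min\{g,(n^2/L)^{1/4}\}.$$

**Case I: $w=g$.** Let $s=\lfloor\min(L-g+2,2g)/2\rfloor$. Let $\mu_1$ and $\mu_2$ be the uniform probabilities on $\{g<|j|\le g+s\}$ and $\{g+s<|j|\le g+2s\}$, with second moments $m_1$ and $m_2$. For $0\le k\le g$, set
$$\tilde\gamma(k)=\frac{F(\mathcal Kp)}n,\qquad p=\pi_k-\mu_1+\frac{m_1-k^2}{m_2-m_1}(\mu_2-\mu_1).\tag{2.3}$$

**Case II: $w<g$.** Under the assumptions of Theorem 2 below, $g=o(L)$ in this case. Let $\kappa^0$ be the probability sequence proportional to $(1-j^2/w^2)_+^2$, and put
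$$\kappa=2\kappa^0-\kappa^0*\kappa^0,\qquad \nu=\kappa*\kappa,\qquad \bar\kappa_j=\kappa_{j+7g}-2\kappa_j+\kappa_{j-7g}.$$
Then $\sum\nu_j=1$ and $\sum j^2\nu_j=0$. Let $q^t_j=\bar\kappa_{|j|-t}/2$ and $\mathcal J=\mathbb Z\cap[L/4,L/2]$. For $0\le k\le g$, set
$$\tilde\gamma(k)=\frac1nF\{\mathcal K(\pi_k-\pi_k*\nu)\}+\frac1{6\vartheta|\mathcal J|}\sum_{t\in\mathcal J}F(q^t)F(q^{t+k}).\tag{2.4}$$
The first term estimates the high-frequency part $\gamma-\nu*\gamma$. The second estimates $\nu*\gamma$ by treating $F(q^t)$ as a new time series.

In both cases, extend $\tilde\gamma$ evenly and by zero, and put $\tilde{\mathbf R}=T(\tilde\gamma)/\tilde\gamma(0)$. An undefined estimate or inverse is replaced by the identity.

## 3. Theoretical Results

For $1\le g\le L\le n-3$, define
$$\psi_n=\frac{g}{n^{1/2}}+\frac{g^2}{n^{1/2}(L-g+1)^{3/2}}+\min\Big\{\frac{g^{5/2}}{n},\frac{g}{n^{1/4}L^{3/8}}\Big\}.$$
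For $L\le n^{2/3}$, the last term is $gw^{3/2}/n$.

**Theorem 1.** *Assume C1. There is $c>0$ such that, for all large $n$ and all $1\le g\le L\le n-3$,*
$$\inf_{\check{\mathbf R}}\sup_{\mathcal P_g^*}\mathbb P\{\|\check{\mathbf R}-\mathbf R\|_\infty\ge c\min(1,\psi_n)\}\ge c,$$
*where the infimum is over all measurable functions of $\mathcal T_L$. The same bound holds for estimating $\mathbf R^{-1}$. For estimators that use all of $\mathbf y$, both bounds hold with $g/n^{1/2}$ in place of $\psi_n$.*

**Theorem 2.** *Assume C1 and $\psi_n\to0$. Then $\|\tilde{\mathbf R}-\mathbf R\|_\infty=O_P(\psi_n)$ uniformly over $\mathcal P_g$, and $\|\tilde{\mathbf R}^{-1}-\mathbf R^{-1}\|_\infty=O_P(\psi_n)$ uniformly over $\mathcal P_g^*$. If $L\ge2g+2$, these rates are also attained without $\vartheta$.*

**Proposition 1.** *Assume C1 and $g=o(n^{1/4})$. Guo and Zhang's estimate satisfies $\|\hat{\mathbf R}-\mathbf R\|_\infty=O_P(g^2/n^{1/2})$ uniformly over $\mathcal P_g$. Its inverse has the same rate uniformly over $\mathcal P_g^*$.*

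When $L=g$, we have $\psi_n\asymp g^2/n^{1/2}$. On $\mathcal P_g$, the estimate $\hat{\mathbf R}$ is therefore rate optimal among all functions of its inputs, and those inputs cost exactly one factor of $g$.

**Corollary 1.** *Assume C1 and $g=o(n^{1/2})$. The minimax rate over $\mathcal P_g$ from the full data is $g/n^{1/2}$. For estimators based on $\mathcal T_L$, with $L\ge g$, the following hold.*

1. *If $g=O(n^{1/3})$, that rate is attainable if and only if $g^{2/3}=O(L-g+1)$.*
2. *If $g/n^{1/3}\to\infty$, it is attainable if and only if $n^{2/3}=O(L)$.*
3. *Uniform consistency is possible if and only if $\psi_n\to0$. This means $g=o(n^{1/4})$ when $L=g$, and $g=o(n^{2/5})$ when $2g+2\le L=O(g)$.*

Theorem 1 rests on the following inequality, which does not require finite dependence.

**Proposition 2.** *Assume C1, $\mathbf d=0$ and $1\le L\le n/\log^3n$. Let $\epsilon$ be centered Gaussian with autocovariance $\gamma_0$ or $\gamma_1=\gamma_0+\beta$, where $\|\gamma_i-\pi_0\|_1\le1/2$ and $\beta$ is supported in $[-L,L]$. Put*
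$$\Gamma(\beta)=\sup_{0\ne q\in\mathcal Q_L}\frac{n|\langle p,\beta\rangle|}{N(q)}+L^{1/2}\|\beta\|.$$
*For all large $n$, every test $\varphi=\varphi(\mathcal T_L)\in[0,1]$ satisfies*
$$\mathbb E_0\varphi+\mathbb E_1(1-\varphi)\ge c-C\Gamma(\beta).$$

**Remark 1.** For the full data, the quantity corresponding to $\Gamma(\beta)$ is $n^{1/2}\|\beta\|$. The first term of $\Gamma$ is the signal-to-noise ratio of the best linear statistic $F(q)$. The second bounds the gain from all nonlinear processing, and (2.4) realizes that gain.

The loss also occurs over fixed smoothness classes. For $\alpha>0$, let $\mathcal G_\alpha$ consist of the centered Gaussian models with $\mathbf d=0$, $\gamma(0)=1$, $\|\gamma-\pi_0\|_1\le1/2$, and $|\gamma(k)|\le M|k|^{-\alpha-1}$ for $k\neq0$.

**Theorem 3.** *Assume C1 and $1\le L\le n/\log^3n$. There is $c>0$, which may depend on $\alpha$, such that for all large $n$,*
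$$\inf_{\check{\mathbf R}=\check{\mathbf R}(\mathcal T_L)}\ \sup_{\mathcal G_\alpha}\mathbb P\big[\|\check{\mathbf R}-\mathbf R\|\ge c\min\{n^{-2\alpha/(2\alpha+5)},L^{-\alpha/(2\alpha+1)}\}\big]\ge c.$$
*The same bound holds for estimating the long-run variance $\sum_k\gamma(k)$.*

**Remark 2.** For an observed series with this decay, the spectral-norm rate $(\log n/n)^{\alpha/(2\alpha+1)}$ is attainable (Cai, Ren, and Zhou (2013)). If $\alpha<3/2$ and $L\le n^{1-\varepsilon}$ for some $\varepsilon>0$, every function of $\mathcal T_L$ misses that rate by a power of $n$.

## 4. Discussion

Second differences determine a series up to a straight line. The loss found here arises in the next step, when they are reduced to a limited number of untapered autocovariances. Tapered autocovariances and wide-gap differences, such as those of Chan (2022), are not functions of $\mathcal T_L$, so the additional terms in $\psi_n$ need not apply to them.

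The lower bounds hold for every class containing the Gaussian models used in their proofs, including Guo and Zhang's class of $g$-dependent errors. The upper bounds are proved under C1–C3 with $g$ known. For $g<L<2g+2$ our estimator uses $\vartheta$, and we do not claim that $\psi_n$ is attainable there without it. We also do not claim a matching upper bound for Theorem 3.

## Appendix: Proofs

The proof of Proposition 2 represents a score as a Gaussian divergence, a standard device of Malliavin calculus (Gobet (2001); Nourdin and Nualart (2016)). The use of a sharp edge to read a signal from its autocorrelation has an analogue in holography (Guizar-Sicairos and Fienup (2007)).

**Notation.** Throughout, $n$ is large.

1. Put $u=\hat{\mathbf h}-\mathbf h$, so that $x=\epsilon+\mathbf d-\mathbf Su$. Let $\Sigma=\operatorname{cov}(\epsilon)$.
2. Let $\mathcal I=\{3,\dots,n-2\}$. For $y\in\mathbb R^n$, the vector $y^\circ=I^\circ y$ is $y$ with its coordinates outside $\mathcal I$ set to zero. Vectors are extended by zero when convolved.
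3. For $q\in\mathcal Q_L$, put $q'_j=q_j-q_{j-1}$.

We use repeatedly
$$\|q'\|^2=\langle p,q\rangle\le\|p\|\|q\|,\quad \|T(p)\|\le\|p\|_1,\quad \|T(p)\|_F^2\le n\|p\|^2,\quad \operatorname{var}(\epsilon^TA\epsilon)\le C\|A\|_F^2.\tag{A.1}$$

**Lemma 1.** *For $L\le n/4$ and $q\in\mathcal Q_L$, identity (2.2) holds. Moreover, for $t\in\mathcal I$,*
$$\tfrac12\,\partial F(q)/\partial x_t=(p*x^\circ)_t+(z_q)_t,\qquad z_q=-(q*\eta)1_{\mathcal I},\tag{A.2}$$
*where $\eta$ vanishes except for $\eta_2=-a-x_2$, $\eta_3=x_2$, $\eta_{n-2}=x_{n-1}$ and $\eta_{n-1}=b-x_{n-1}$.*

*Proof.* Let $\bar v$ be $v$ restricted to $\{2,\dots,n-2\}$. On $\mathbb Z$,
$$e_t=\bar v_t-\bar v_{t-1}-a1(t=2)+b1(t=n-1).$$
Insert this in $n\sum_j\omega_j\hat\gamma_e(j)=\sum_{i,j}\omega_{i-j}e_ie_j$. The differences of $\bar v$ give $V(q)$, and the two point masses give $\omega_0\vartheta$. Since $q_0=2(\omega_0-\omega_1)$, summation by parts shows that the cross term with $a$ is
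$$-2a\sum_{k\ge0}(\omega_k-\omega_{k+1})(x_{3+k}-x_{2+k})=a\Big(q_0x_2+2\sum_{k\ge1}q_kx_{2+k}\Big).$$
Time reversal gives the term with $b$, which proves (2.2). For $t\in\mathcal I$, we have $\frac12\partial F(q)/\partial x_t=-(q*e)_t$. Since $e=\Delta x^\circ+\eta$, this gives (A.2). ∎

**Lemma 2.** *Assume C1–C3, $g\le n^{1/2}$ and $L\le n/4$. Let $\Omega_K=\{\|\mathbf Su\|\le K,\ K^{-1}\le\vartheta\le K\}$ and $[X]_K=(\mathbb EX^21_{\Omega_K})^{1/2}$. Then*

(i) $\lim_{K\to\infty}\limsup_n\sup_{\mathcal P_g}\mathbb P(\Omega_K^c)=0$;

(ii) $[V(q)-n\langle p,\gamma\rangle]_K\le C_K(n^{1/2}\|p\|+|q_0|+n^{-1/2}\|q\|_1)$ *for* $q\in\mathcal Q_L$;

(iii) $[F(q)-n\langle p,\gamma\rangle]_K\le C_KN(q)$ *if, in addition, $q$ is supported in* $[-5g,5g]$.

*Proof.* (i) The vector $\mathbf D_1\mathbf Su$ is the projection of $\mathbf D_1(\epsilon+\mathbf d)$ on a space of fixed dimension, so $\mathbb E\|\mathbf D_1\mathbf Su\|^2\le C$. By C1,
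$$\mathbb E\|u\|^2\le C/n,\qquad \mathbb E\|\mathbf Su\|^2\le C.\tag{A.3}$$
This uses only C1, C2 and $\|\Sigma\|\le M$. It follows that $a=\epsilon_2-\epsilon_1+O_P(n^{-1/2})$, and similarly for $b$. The variable $\epsilon_2-\epsilon_1$ is Gaussian with variance in $[2/M,2M]$, which proves (i).

(ii) Denote the quantity in parentheses by $\tau$, and write $V(q)=x^TAx$ with $A$ symmetric. On $\mathcal I\times\mathcal I$, $A$ agrees with $T(p)$. Its first and last rows vanish, and the entries of rows $2$ and $n-1$ are $q_0$ and, up to sign, those of $q'$. Hence $A-T(p)$ has rank at most 8 and Frobenius norm at most $C(\|p\|+\|q'\|+|q_0|)$. This is at most $C\tau$ by (A.1), so $\|A\|_F\le C\tau$. Since $\|\gamma\|\le M$,
$$\operatorname{tr}\{T(p)\Sigma\}=\sum_k(n-|k|)p_k\gamma(k)=n\langle p,\gamma\rangle+O(g\|p\|).$$
Therefore $\epsilon^TA\epsilon-n\langle p,\gamma\rangle$ has root mean square at most $C\tau$.

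Next, $\|\mathbf D_1\mathbf d\|\le Mn^{-1/2}$ and $\|T(q)\|\le\|q\|_1$ give $\|A\mathbf d\|+|\mathbf d^TA\mathbf d|\le C\tau$. This also bounds the standard deviation of $\epsilon^TA\mathbf d$. On $\Omega_K$, the terms involving $\mathbf Su$ total at most $2K(\|A\epsilon\|+\|A\mathbf d\|)+K^2\|A\|_F$. This proves (ii).

(iii) Here $\tau\le CN(q)$, and $a,b$ are bounded on $\Omega_K$. In $\sum_kq_kx_{2+|k|}$, the contributions of $\epsilon$ and $\mathbf Su$ have $[\cdot]_K$ norm at most $C_K\|q\|$. Since $\sum q_k=0$, the drift contributes at most $C\|q\|_1g/n\le C\|q\|$. The other end is treated in the same way, and (2.2) completes the proof. ∎

The next two lemmas are in the setting of Proposition 2. Put $B=T(\beta)$ and $\Sigma=T(\gamma_0)+\theta B$, where $0\le\theta\le1$. The eigenvalues of $\Sigma$ lie in $[1/2,3/2]$, and all bounds below are uniform in $\theta$. Note that
$$\|B\|^2\le CL\|\beta\|^2,\qquad \|B\|_F^2\le n\|\beta\|^2.$$

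Let $P$ be the orthogonal projection on the span of the columns of $\mathbf D_1^T\mathbf D_1\mathbf S$ and the coordinate vectors numbered $1,2,n-1,n$. Its rank is bounded. Put $Q=I-P$, and call a set $\{P\epsilon=\text{constant}\}$ a *slice*. The quantities $u,x_1,x_2,x_{n-1},x_n$ are constant on each slice. By (A.3), for a large fixed $K$ the event
$$G=\{\|\mathbf Su\|\le K,\ \max(|x_1|,|x_2|,|x_{n-1}|,|x_n|)\le K,\ |a|\ge1\}$$
has probability at least $c$. It is a union of slices.

By (A.2), half the gradient of $F(q)$ along a slice is
$$J_q=Q\{T(p)x^\circ+z_q\}.$$
The vector $z_q$ is supported in $\mathcal E=\{t\in\mathbb Z:\min(|t|,|t-n|)\le L+5\}$. On $G$,
$$\|z_q\|\le C\|q\|,\qquad \|q\|\le C(\|z_q\|+\|p\|).\tag{A.4}$$
To see the second inequality, note that $(z_q)_t=aq_{t-2}+x_2q'_{t-2}$ for $3\le t\le n/2$, and $|q_0|\le|q_1|+\|q'\|$. Thus $\|q\|\le C(\|z_q\|+\|q'\|)$, and (A.1) applies.

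**Lemma 3.** *Let $\sigma=\min\{\|J_q\|:N(q)=1\}$. There is a constant $\sigma_0>0$ such that $\mathbb P(G,\ \sigma\le\sigma_0)\le n^{-2}$.*

*Proof.* We first show that, with probability at least $1-n^{-2}$, every $p$ supported in $[-L-2,L+2]$ satisfies
$$\|p*\epsilon^\circ\|^2\ge n\|p\|^2/3,\qquad \|(p*\epsilon^\circ)1_{\mathcal E}\|+\|PT(p)\epsilon^\circ\|\le C(L\log n)^{1/2}\|p\|.\tag{A.5}$$
By Bernstein's inequality for trigonometric polynomials, the supremum of the modulus of one of degree $O(L)$ is at most twice its maximum over a grid of $O(L)$ points.

Put $H_l=\sum_t\epsilon_t^\circ\epsilon^\circ_{t+l}$. Then $\|p*\epsilon^\circ\|^2=\sum_{j,k}p_jp_kH_{j-k}$ has mean at least $(n-4)\|p\|^2/2$. It differs from its mean by at most $\|p\|^2\sup_\lambda|D(\lambda)|$, where
$$D(\lambda)=\sum_{|l|\le2L+4}(H_l-\mathbb EH_l)\cos l\lambda.$$
Each $D(\lambda)$ is a centered Gaussian quadratic form whose matrix has Frobenius norm $O\{(nL)^{1/2}\}$. Hence $\mathbb P\{|D(\lambda)|>t(nL)^{1/2}\}\le2e^{-ct}$ for $t\ge1$. A union bound over the grid gives $\sup|D|\le C(nL)^{1/2}\log n=o(n)$ with probability at least $1-n^{-3}$. This proves the first inequality.

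The vector $(p*\epsilon^\circ)1_{\mathcal E}$ involves $\epsilon^\circ$ only on two intervals of length $O(L)$. The Fourier sum over either interval is Gaussian with variance $O(L)$. Its supremum is therefore at most $C(L\log n)^{1/2}$ with probability at least $1-n^{-3}$, and Parseval's identity gives the required bound.

Finally, let $f$ run through an orthonormal basis of the range of $P$. Then $\langle f,T(p)\epsilon^\circ\rangle=\sum_kp_k\langle f,\epsilon^\circ_{\cdot-k}\rangle$. These $O(L)$ inner products are Gaussian with bounded variances, so all are at most $C(\log n)^{1/2}$ in modulus with probability at least $1-n^{-3}$. The Cauchy–Schwarz inequality completes the proof of (A.5).

The matrix $X=I^\circ\mathbf D_1^T\mathbf D_1\mathbf S$ has bounded entries. Its smallest singular value is at least $cn^{1/2}$, because C1 gives
$$\|\mathbf D_1^T\mathbf D_1\mathbf S\xi\|\ge\|\mathbf D_1\mathbf S\xi\|^2/\|\mathbf S\xi\|\ge cn^{1/2}\|\xi\|\quad\text{for all }\xi\ne0,$$
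and only four bounded rows are removed. Since $z_q$ is supported in $\mathcal I\cap\mathcal E$,
$$\|Pz_q\|\le Cn^{-1/2}\|X^Tz_q\|\le C(L/n)^{1/2}\|z_q\|.$$
Also $\|T(p)(\mathbf Su)^\circ\|\le CL^{1/2}\|p\|$ on $G$. Thus, on $G$ and the event (A.5), uniformly in $q$,
$$J_q=(p*\epsilon^\circ)1_{\mathcal I\setminus\mathcal E}+z_q+o\{N(q)\}.$$
The two leading vectors have disjoint supports. The first has squared norm at least $n\|p\|^2/4$, since $p*\epsilon^\circ$ is supported in $\mathcal I\cup\mathcal E$. By (A.4), $\|J_q\|\ge cN(q)$. ∎

Choose a basis $q^{(1)},\dots,q^{(L+1)}$ of $\mathcal Q_L$ that is orthonormal for the norm $N$. Let $J$ be the matrix with columns $J_{q^{(i)}}$, so that $\sigma$ is its smallest singular value. Every linear functional $\ell$ on $\mathcal Q_L$ satisfies
$$\sum_i\ell(q^{(i)})^2=\sup_{N(q)=1}\ell(q)^2.\tag{A.6}$$
Apply this to each coordinate of $T(p)y$, and to $\langle z_q,y\rangle$. On $G$, for all $y\in\mathbb R^n$, we obtain
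$$\sum_i\|T(p^{(i)})y\|^2\le CLn^{-1}\|y\|^2,\qquad \sum_i\langle z_{q^{(i)}},y\rangle^2\le C\|y1_{\mathcal E}\|^2.\tag{A.7}$$

**Lemma 4.** *With $U=\frac12B\Sigma^{-1}\epsilon$,*
$$\mathbb E\{1_G(\|J^TU\|^2+\|J^TB\|_F^2)\}\le C\Gamma(\beta)^2.$$

*Proof.* Write the $i$th column of $J$ as $A_i\epsilon+f_i$, where
$$A_i=QT(p^{(i)})I^\circ,\qquad f_i=Q\{z_{q^{(i)}}-T(p^{(i)})(\mathbf Su)^\circ\}.$$
By (A.7), on $G$,
$$\sum_i\langle f_i,y\rangle^2\le C(\|y1_{\mathcal E}\|^2+\|Py\|^2+Ln^{-1}\|y\|^2).$$
Summing the right side over the columns $y$ of $B$ gives at most $CL\|\beta\|^2$. Its expectation at $y=U$ has the same bound, because $\operatorname{cov}(U)\preceq B^2/2$.

Again by (A.7),
$$\sum_i\|A_i^TB\|_F^2\le CLn^{-1}\|B\|_F^2\le CL\|\beta\|^2.$$
Up to a constant, this bounds both $\sum_i\mathbb E\|BA_i\epsilon\|^2$ and $\sum_i\operatorname{var}\langle A_i\epsilon,U\rangle$.

It remains to bound the means $\mathbb E\langle A_i\epsilon,U\rangle=\frac12\operatorname{tr}(A_i^TB)$. The projections $Q$ and $I^\circ$ have bounded corank, so
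$$\operatorname{tr}\{I^\circ T(p)QB\}=\sum_k(n-|k|)p_k\beta_k+O(\|T(p)\|\|B\|)=n\langle p,\beta\rangle+O(L\|p\|\|\beta\|).$$
Since $L\|p\|\le L^{1/2}N(q)$, (A.6) shows that the squared means sum to at most $C\Gamma(\beta)^2$. ∎

**Proof of Proposition 2.** For a vector field $W=W(\epsilon)$, define
$$\mathcal D(W)=\langle\Sigma^{-1}\epsilon,W\rangle-\operatorname{div}W.$$
Suppose that $W$ and a function $\phi$ are locally Lipschitz and grow polynomially along with their derivatives. Gaussian integration by parts gives $\mathbb E\{\phi\mathcal D(W)\}=\mathbb E\langle\nabla\phi,W\rangle$ and
$$\mathbb E\mathcal D(W)^2=\mathbb EW^T\Sigma^{-1}W+\mathbb E\operatorname{tr}\{(\nabla W)^2\}\le2\,\mathbb E(\|W\|^2+\|\nabla W\|_F^2).\tag{A.8}$$
If $W$ takes values in the range of $Q$, both identities hold conditionally on $P\epsilon$, with derivatives taken along the slice. The score for $\theta$ is $\mathcal D(U)$, so
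$$\frac d{d\theta}\mathbb E(\varphi1_G)=\mathbb E\{\varphi1_G\mathcal D(U)\}.$$

We remove the part of $U$ that does not move the statistic. Fix a slice in $G$. Let $\Pi$ be the orthogonal projection on the column space of $J$, and put
$$\chi=\min\{1,(2\sigma/\sigma_0-1)_+\},\qquad Y=\chi(Q-\Pi)U,\qquad W=\chi\Pi U+(1-\chi)QU.$$
Then $U=PU+Y+W$. For $y$ in the range of $Q$, we have $\partial_yJ_q=QT(p)y$. Since $\|T(p)\|\le CN(q)$, both $\sigma$ and $\chi$ are Lipschitz along the slice with bounded constants. The projection $\Pi$ is smooth with bounded derivative where $\sigma\ge\sigma_0/2$. Thus $Y$ and $W$ have the required regularity.

The field $Y$ is tangent to the slice and orthogonal to every $J_q$. Therefore $\mathbb E\{\phi\mathcal D(Y)\mid P\epsilon\}=0$ whenever $\phi$ is a smooth, compactly supported function of $(F(q^{(i)}))_i$. As $\mathcal D(Y)$ is integrable on the slice, this extends to all bounded Borel functions. On the slice, $\varphi$ is such a function. Hence
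$$\frac d{d\theta}\mathbb E(\varphi1_G)=\mathbb E[\varphi1_G\{\mathcal D(PU)+\mathcal D(W)\}].\tag{A.9}$$
By (A.8), $\mathbb E\mathcal D(PU)^2\le C\|PB\|_F^2\le CL\|\beta\|^2$.

To bound $W$, suppose $\sigma\ge\sigma_0/2$. Put $J^+=(J^TJ)^{-1}J^T$ and $\xi=J^+U$. Then $\|J^+\|\le C$ and $\|\xi\|+\|\Pi U\|\le C\|J^TU\|$. Differentiating $\Pi=JJ^+$ gives
$$\partial_y(\Pi U)=\tfrac12\Pi B\Sigma^{-1}y+(I-\Pi)(\partial_yJ)\xi+(J^+)^T(\partial_yJ)^T(I-\Pi)U.$$
We bound the squared Frobenius norms of these three linear maps of $y$.

* The first is at most $C\|J^TB\|_F^2$.
* The second is at most $\|T(\sum_i\xi_ip^{(i)})\|_F^2\le N(\sum_i\xi_iq^{(i)})^2=\|\xi\|^2$.
* The third is at most $C\sum_i\|T(p^{(i)})Q(I-\Pi)U\|^2\le CLn^{-1}\|U\|^2$, by (A.7).

Both $1-\chi$ and $\nabla\chi$ vanish where $\sigma>\sigma_0$. Consequently, almost everywhere on $G$,
$$\|W\|^2+\|\nabla W\|_F^2\le C(\|J^TU\|^2+\|J^TB\|_F^2+Ln^{-1}\|U\|^2)+C(\|U\|^2+\|B\|_F^2)1(\sigma\le\sigma_0).$$
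We have $(\mathbb E\|U\|^4)^{1/2}\le Cn\|\beta\|^2$. Lemmas 3 and 4, the Cauchy–Schwarz inequality and (A.8) now give $\mathbb E\{1_G\mathcal D(W)^2\}\le C\Gamma(\beta)^2$.

Thus (A.9) is at most $C\Gamma(\beta)$ in modulus. Integrating over $\theta$,
$$\mathbb E_0\varphi+\mathbb E_1(1-\varphi)\ge\mathbb P_1(G)-\{\mathbb E_1(\varphi1_G)-\mathbb E_0(\varphi1_G)\}\ge c-C\Gamma(\beta).\qquad∎$$

**Proof of Theorem 1.** Take $\mathbf h=0$ and $\mathbf d=0$. It suffices to treat the three terms of $\psi_n$ separately, each truncated at 1. Below, $c_1$ is a sufficiently small constant. All autocovariances used will satisfy $\|\gamma-\pi_0\|_1\le1/2$. They therefore belong to $\mathcal P_g^*$ and have $\|\mathbf R\|_\infty\le3$.

We use Assouad's argument in the following form. Let $\beta^1,\dots,\beta^r$ be even sequences with disjoint supports in $\{1\le|k|\le g\}$ and a common $\ell_1$ norm $\beta_*$. Consider $\pi_0+\sum_j\iota_j\beta^j$ for $\iota\in\{0,1\}^r$. Suppose that every test between neighboring vertices has error sum at least $c$.

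Given $\check{\mathbf R}$, estimate $\iota_j$ by the better $\ell_1$ fit to its first row on the positive support of $\beta^j$. Each mistake adds at least $\beta_*/4$ to the absolute error sum of that row. Under the uniform prior, the expected fraction of mistakes is at least $c/2$, so the fraction is at least $c/4$ with probability at least $c/4$. The loss is thus at least a constant times $r\beta_*$, with probability bounded away from zero.

*First term.* Take $\beta^j=\delta\pi_j$ for $1\le j\le g$, with $\delta=c_1\min(g^{-1},n^{-1/2})$. For neighboring vertices, the Kullback–Leibler divergence between the laws of $\mathbf y$ is at most $C\|T(\beta^j)\|_F^2\le Cc_1^2$. Pinsker's inequality and the argument above give the bound $c\min(1,g/n^{1/2})$ for all estimators.

*Second term.* We may assume $L\le2g$ and $g\le n^{1/2}$, since otherwise the first bound suffices. Put $r=L-g+1$, and compare $\pi_0$ with $\pi_0+\beta$, where
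$$\beta_k=\delta\{1-k^2/(g+1)^2\}_+.$$
The two correlation matrices are at distance at least $cg\delta$. By (2.1), for $q\in\mathcal Q_L$,
$$|\langle p,\beta\rangle|=\delta\Big|\sum_{g<|k|\le L+2}p_k\{1-k^2/(g+1)^2\}\Big|\le C\delta r^{3/2}g^{-1}\|p\|.$$
Hence $\Gamma(\beta)\le Cg\delta(n^{1/2}r^{3/2}g^{-2}+1)$. Choose $g\delta=c_1\min(1,g^2n^{-1/2}r^{-3/2})$ and apply Proposition 2.

*Third term.* We may assume $L\le n^{2/3}$, since otherwise this term is at most the first. Round $w$ down to an integer. For $1\le j\le\lfloor g/w\rfloor$, put
$$\beta^j_k=\delta\sin^2\Big\{\frac{\pi(|k|-(j-1)w)}{w+1}\Big\}\,1\{(j-1)w<|k|\le jw\}.$$
Then $\|\beta^j\|_1\asymp\delta w$, $\|\beta^j\|\le C\delta w^{1/2}$ and $\|\Delta\beta^j\|\le C\delta w^{-3/2}$. Since $\langle p,\beta^j\rangle=-\langle q,\Delta\beta^j\rangle$ and $\|q\|\le N(q)$,
$$\Gamma(\beta^j)\le C\delta\{nw^{-3/2}+(Lw)^{1/2}\}.\tag{A.10}$$
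Because $w^4\le n^2/L$, this is at most $C\delta nw^{-3/2}$. Take $\delta=c_1\min(g^{-1},w^{3/2}/n)$. Proposition 2 and Assouad's argument give the bound $c\min(1,gw^{3/2}/n)$.

*The inverse.* Within each of these finite families,
$$\|\mathbf R-\mathbf R'\|_\infty\le9\|\mathbf R^{-1}-\mathbf R'^{-1}\|_\infty.$$
Given an estimate of $\mathbf R^{-1}$, select the member whose inverse is nearest to it. This estimates $\mathbf R$ with at most 18 times the loss, so all three bounds transfer. ∎

**Proof of Theorem 2.** Since $\psi_n\to0$, we have $g=o(n^{1/2})$. Capping $L$ at $n^{2/3}$ then changes $\psi_n$ by at most a bounded factor. We show that
$$\max_{0\le k\le g}\mathbb E\{|\tilde\gamma(k)-\gamma(k)|1_{\Omega_K}\}\le C_K\psi_n/g.\tag{A.11}$$
By Lemma 2(i), this gives $\|\tilde\gamma-\gamma\|_1+g|\tilde\gamma(0)-\gamma(0)|=O_P(\psi_n)$. As $|\gamma(k)|\le\gamma(0)$ and $\gamma(0)\ge1/M$, the bound for $\tilde{\mathbf R}$ follows. On $\mathcal P_g^*$, a Neumann series gives the bound for the inverse.

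*Case I.* The sequence $p$ in (2.3) satisfies (2.1) and is supported in $[-L-2,L+2]$, and $\langle p,\gamma\rangle=\gamma(k)$. Since $m_1\le4g^2$ and $m_2-m_1\ge2gs$, the coefficient of $\mu_2-\mu_1$ lies in $[0,2g/s]$. Thus $\|p\|\le C(1+gs^{-3/2})$.

The entries of $\mathcal K(\mu_2-\mu_1)$ are at most $s/2$ in modulus, and those of $\mathcal K(\pi_k-\mu_1)$ are $O(g)$. So $q=\mathcal Kp$ is supported in $[-3g,3g]$ and has entries $O(g)$. Therefore
$$\|q\|\le Cg^{3/2},\qquad|\omega_0|\le Cg^3.\tag{A.12}$$
Lemma 2(iii) and $s\asymp\min(L-g+1,g)$ give (A.11).

*Case II.* Now $L=n^2/w^4$, $w\ge n^{1/3}$, and $g/L\le(gw^{3/2}/n)^2\to0$. The filter $\kappa$ is supported in $[-2w,2w]$ and satisfies
$$\|\kappa\|_1\le3,\qquad\|\kappa\|\le Cw^{-1/2},\qquad\|\Delta\kappa\|\le Cw^{-5/2}.$$

In the first term of (2.4), $q=\pi_k*\mathcal K(\pi_0-\nu)$. The sequence $\mathcal K(\pi_0-\nu)$ is supported in $[-4w,4w]$, has sum zero, and has entries $O(w)$. Hence $\|p\|\le C$, $\|q\|\le Cw^{3/2}$ and $|\omega_0|\le Cw^3$. By Lemma 2(iii), this term estimates $\gamma(k)-(\nu*\gamma)(k)$ with $[\cdot]_K$ error at most $C_K(n^{-1/2}+w^{3/2}/n)$.

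For the second term, let $L/4\le t\le L/2+g$. Then $q^t\in\mathcal Q_L$, and $q^t$ vanishes on $[-g-1,g+1]$. By (2.2),
$$F(q^t)=a\zeta_t-b\zeta_t^*+r_t,\qquad \zeta_t=\sum_j\bar\kappa_j\epsilon_{2+t+j},\qquad\zeta^*_t=\sum_j\bar\kappa_j\epsilon_{n-1-t-j}.$$
The remainder $r_t$ has three parts. The first is $V(q^t)$, for which Lemma 2(ii) gives $[V(q^t)]_K^2\le C_K(nw^{-5}+n^{-1})$. The second is the filtered drift, which is at most $C_Kg/n$ on $\Omega_K$. The third is the filtered vector $\mathbf Su$, whose squares sum to at most $C_K$ on $\Omega_K$ by Young's inequality. Since $Lnw^{-5}=n^3w^{-9}\le1$,
$$\mathbb E\Big(1_{\Omega_K}\sum_tr_t^2\Big)\le C_K.$$
Also $\mathbb E\zeta_t^2=\mathbb E\zeta_t^{*2}\le C/w$. By the Cauchy–Schwarz inequality, deleting the $r_t$ changes the second term of (2.4) by at most $C_K\{(Lw)^{-1/2}+L^{-1}\}$ in mean absolute value on $\Omega_K$.

On the index range used, $\zeta$ and $\zeta^*$ are independent stationary Gaussian sequences with common autocovariance $\bar\kappa*\bar\kappa*\gamma$. Since $\nu*\gamma$ is supported in $[-5g,5g]$, this autocovariance equals $6(\nu*\gamma)(k)$ for $|k|\le g$. Its squared $\ell_2$ norm is at most $C/w$.

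By the Gaussian fourth-moment formula, the averages over $\mathcal J$ of
$$\zeta_t\zeta_{t+k},\qquad\zeta^*_t\zeta^*_{t+k},\qquad\zeta_t\zeta^*_{t+k},\qquad\zeta^*_t\zeta_{t+k}$$
each have variance at most $C/(Lw)$. The first two have mean $6(\nu*\gamma)(k)$, and the last two have mean zero. Their coefficients in (2.4), apart from the factor $1/6$, are $a^2/\vartheta$, $b^2/\vartheta$, $-ab/\vartheta$ and $-ab/\vartheta$. These are bounded by one in modulus, and the first two sum to one. No independence between $(a,b)$ and the averages is therefore needed.

The second term of (2.4) thus estimates $(\nu*\gamma)(k)$ with mean absolute error on $\Omega_K$ at most $C_K(Lw)^{-1/2}=C_Kw^{3/2}/n$. This proves (A.11).

*Removing $\vartheta$.* Let $L\ge2g+2$. Fix a smooth function $\phi$ equal to 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Put
$$\omega^*_j=\phi\Big(\frac{|j|-g-2}{g+1}\Big),\qquad \tilde\vartheta=n\sum_j\omega^*_j\hat\gamma_e(j)=\vartheta+F(-\Delta\omega^*).$$
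Since $\Delta^2\omega^*$ vanishes on $[-g,g]$, Lemma 2(iii) gives
$$\tilde\vartheta-\vartheta=O_P(n^{1/2}g^{-7/2}+g^{-3/2}).$$
Replace $\vartheta$ by $\tilde\vartheta$ throughout. In (2.3) and in the first term of (2.4) we have $|\omega_0|\le Cw^3$, so the change is $O_P(n^{-1/2}+w^{3/2}/n)$ uniformly in $k$. The statistics $F(q^t)$ do not change, because their $\omega_0=-\sum_{i>0}iq^t_i$ is zero. In Case II we have $g>n^{1/3}$, so the denominator in (2.4) changes by a factor $1+O_P(n^{-1/2})$. The rate is preserved. ∎

**Proof of Proposition 1.** Take $L=g$, so that Case I applies with $s=1$. The weights $\omega$ for (2.3) are supported in $[-g,g]$ and satisfy $\Delta^2\omega=p$. Therefore
$$\sum_j\omega_j\hat\gamma_e(j)=\langle\omega,\Delta^2\hat\gamma\rangle=\langle p,\hat\gamma\rangle=\hat\gamma(k).$$
Hence $\hat\gamma(k)=\tilde\gamma(k)+\omega_0\vartheta/n$. By (A.12), the last term is at most $C_Kg^3/n\le C_Kg/n^{1/2}$ in modulus on $\Omega_K$. Thus (A.11) holds for $\hat\gamma$ with $\psi_n\asymp g^2/n^{1/2}$, and the conclusion follows as in Theorem 2. ∎

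**Proof of Corollary 1.** Theorem 2 with $L=\lfloor n^{2/3}\rfloor$ and the last assertion of Theorem 1 give the full-data rate. By the same theorems, this rate is attainable from $\mathcal T_L$ exactly when $\psi_n=O(g/n^{1/2})$. That condition is equivalent to
$$g^{2/3}=O(L-g+1)\qquad\text{and}\qquad\min\{g,(n^2/L)^{1/4}\}=O(n^{1/3}),$$
which gives parts 1 and 2. The criterion in part 3 also follows from the two theorems. For $L=g$, we have $\psi_n\asymp g^2/n^{1/2}$. For $2g+2\le L=O(g)$, we have $\psi_n\asymp g/n^{1/2}+\min\{g^{5/2}/n,(g^{5/2}/n)^{1/4}\}$. ∎

**Proof of Theorem 3.** Now let
$$w=\big\lceil\max\{n^{2/(2\alpha+5)},L^{1/(2\alpha+1)}\}\big\rceil,\qquad L'=\max(L,w)\le n/\log^3n.$$
Take $\beta=\beta^1$ from the third construction in the proof of Theorem 1, with $\delta=c_1w^{-\alpha-1}$. For small $c_1$, both $\pi_0$ and $\pi_0+\beta$ belong to $\mathcal G_\alpha$. Inequality (A.10), with $L'$ in place of $L$, gives $\Gamma(\beta)\le Cc_1$. By Proposition 2, every test between these two models based on $\mathcal T_{L'}$, and hence every test based on $\mathcal T_L$, has error sum at least $c$.

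The long-run variances differ by $\sum_k\beta_k\ge cw^{-\alpha}$. Evaluating $T(\beta)$ at the constant unit vector shows that the correlation matrices differ in spectral norm by at least $\sum_k(1-|k|/n)\beta_k\ge cw^{-\alpha}$. Both assertions follow. ∎
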